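# A Quantile-Based Procedure for Determining the Number of Heteroscedastic Regression Models in Regression Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression clustering when each class has linear conditional quantiles, so that the scale and shape of its errors may change with the covariates in an unknown way. The covariates and responses are continuous, and the labels may depend arbitrarily on the covariates. Suppose that pairwise crossing quantile hyperplanes can be chosen, one from each class. We show that the number of classes is identifiable, and that a criterion with penalty $\log\log n$, minimized over all partitions, is strongly consistent for it. This holds if the classes have exponential moments and nowhere polynomial densities. It also holds for arbitrary tails if the slopes obey a known bound and the densities agree on no interval with an entire function of exponential type. If the classes have full support and share no quantile hyperplane, their coefficients are recovered as well. For labels independent of the covariates, $k$ classes can be counted when moments of order $2k-3$ exist, and for $k\ge2$ this order cannot be lowered.

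## 1. Introduction

Regression clustering divides a sample into classes, each following its own regression model, and it begins by deciding how many classes there are. Rao, Wu, and Shao [1] sought a method for this decision that does not depend on the form of the error distribution. They replaced the squared loss of Shao and Wu [2] by a convex discrepancy function and illustrated the gain with Cauchy errors.

Two difficulties remain. First, the proof in [1] compares the true partition with one fixed sequence of rivals, and Remark 4.3 there notes that it fails for all partitions at once. The obstacle is real. With one class, normal errors and Huber's loss, assigning each object to the nearer of two suitable parallel hyperplanes lowers the total loss by a multiple of $n$. No penalty of order $o(n)$ offsets this; compare Bryant and Williamson [3].

Second, the errors within a class are taken to be identically distributed. For a single robust regression this is a convenience, but for mixtures it is the usual source of identifiability. Hennig [4] treats normal errors. Hunter and Young [5], Ma et al. [6], Kitamura and Laage [7], Aragam and Yang [8], and Wu and Yao [9] allow unknown error laws, but require the errors of a class to be independent of the covariates used for identification. Results that relax this assume normality [10] or symmetry [11]. Without such restrictions, it has been unclear whether one heteroscedastic class can be told apart from several classes.

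In this paper a class is any linear quantile regression model in the sense of Koenker and Bassett [12]. We obtain three results, all for continuous designs. The first two require pairwise crossing quantile hyperplanes, one from each class, a condition that cannot be weakened (Proposition 4.4).

1. With arbitrary labels, the number of classes is identifiable and is found by a strongly consistent criterion minimized over all partitions (Theorems 4.1 and 5.1). This needs exponential moments or bounded slopes, together with a mild condition on the densities.
2. With labels independent of the covariates, moments of order $2k-3$ suffice for counting $k$ classes (Theorems 4.2 and 5.2).
3. That order is sharp (Theorem 6.1). In particular, on a bounded design, one line with Cauchy errors generates exactly the same data as two heteroscedastic classes.

The closest related results concern random coefficient regression; see Masten [13] and Gaillac and Gautier [14]. A quantile regression model is a random coefficient model, and those results identify the coefficient law from its moments or from light-tailed slopes. They require the coefficients to be independent of the covariates, which fails when the labels depend on the covariates. They also do not give identification from finitely many moments. Our main step is to show that unknown covariate-dependent weights act locally on the coefficient laws (Lemma 4.3).

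Several ingredients are borrowed. The criterion uses a cumulative score process like that of He and Zhu [15], and choosing the simplest model compatible with the data is an idea found in Donoho [16]. The proof of Theorem 4.2 is related to the classical rank bound for planar webs, and Theorem 6.1 was suggested by Abel's theorem; see [17] for both. The cutoff functions in Lemma 4.3 are those of Ehrenpreis; see [18].

Section 2 gives the framework and the criterion, and Section 3 lists the assumptions. Section 4 treats identifiability, Section 5 the limiting behavior of the criterion, and Section 6 Cauchy and Student errors. Three auxiliary lemmas are proved in the appendix.

## 2. Notation and preliminaries

Let $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, be open and convex. We call $\theta=(a,b)\in\mathbb R\times\mathbb R^d$ a *hyperplane* with *slope* $b$, and write $\theta(x)=a+x'b$. Put $\theta\preceq\tilde\theta$ if $\theta(x)\le\tilde\theta(x)$ on $\mathcal X$. Two hyperplanes *cross* if they are incomparable, that is, if they are distinct and agree at some point of $\mathcal X$. A *chain* is a set with no crossing pair. The closure of a chain is a chain.

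An affine function that is nonnegative on a ball has slope bounded by a multiple of its value at the center. Hence for each $x_0\in\mathcal X$ there is a constant $C$ such that

$$|\theta-\tilde\theta|\le C\,|\theta(x_0)-\tilde\theta(x_0)|\qquad\text{whenever }\theta,\tilde\theta\text{ are comparable}.\tag{2.1}$$

So evaluation at $x_0$ maps a closed chain homeomorphically onto a closed subset of $\mathbb R$.

A *regression model* is a $\preceq$-nondecreasing map $\tau\mapsto\beta_\tau=(a_\tau,b_\tau)$ on $(0,1)$. Let $U$ be uniform on $(0,1)$. The law of $\beta_U$ is the *coefficient law* $\Lambda$. Its support $K$ is a closed chain, whose elements are the *quantile hyperplanes* of the model. For $x\in\mathbb R^d$, let $F^x$ be the law of $\beta_U(x)$. If $x\in\mathcal X$, then $\beta_\tau(x)$ is a $\tau$-quantile of $F^x$. Conversely, every probability measure on a closed chain is a coefficient law: lift the quantile function of $\theta(x_0)$ to the chain.

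We observe $(x_j,y_j)$, $j=1,\dots,n$, with nonrandom $x_j\in\mathcal X$. Each object has a fixed unknown label, and the labels define a partition $\{O_1,\dots,O_{k_0}\}$ with $n_i=|O_i|$. There are regression models $\beta^1,\dots,\beta^{k_0}$ such that

$$y_j=\beta^i_{U_j}(x_j),\qquad j\in O_i,\tag{2.2}$$

where the $U_j$ are independent and uniform. We write $\Lambda_i,K_i,F_i^x$ for the objects attached to $\beta^i$. The model of [1], with an intercept, is the case in which no slope depends on $\tau$.

Let $\psi_\tau(u)=\tau-1\{u\le0\}$, a subgradient of the check loss. For a class $\mathcal C$ and a model $\gamma$, put

$$S(\mathcal C,\gamma)=\sup_{0<\tau<1}\ \sup_{\xi\in\mathbb R^d}\Big|\sum_{j\in\mathcal C}1\{x_j\le\xi\}\,\psi_\tau\big(y_j-\gamma_\tau(x_j)\big)\Big|,$$

where $x_j\le\xi$ is read coordinatewise. Let $\mathcal B$ be the set of models specified in Section 3. For a partition $\Pi_k=\{\mathcal C_1,\dots,\mathcal C_k\}$ into nonempty classes, define

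$$R_n(\Pi_k)=\sum_{s=1}^k\frac1{|\mathcal C_s|}\inf_{\gamma\in\mathcal B}S(\mathcal C_s,\gamma)^2+kA_n.\tag{2.3}$$

Let $\{\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_{\hat k_n}\}$ minimize (2.3) over all partitions and all $k\le n$. Let $\hat\gamma^s\in\mathcal B$ attain $\inf_\gamma S(\hat{\mathcal C}_s,\gamma)$ to within 1. We call this criterion QR-C. It rewards a class for satisfying the estimating equations in every region of the design, rather than for having small residuals.

## 3. Assumptions

**(A)** There is $a_0>0$ with $n_i\ge a_0n$ for all $i$ and large $n$. The empirical distributions of $x_1,\dots,x_n$ are tight, and all their weak limit points are absolutely continuous.

**(B)** For each $i$ and $x\in\mathcal X$, the map $\tau\mapsto\beta^i_\tau(x)$ is continuous and strictly increasing.

**(C1)** There are pairwise crossing hyperplanes $\theta_i\in K_i$, $i=1,\dots,k_0$.

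**(C2)** The $K_i$ are pairwise disjoint, and each $F_i^x$, $x\in\mathcal X$, has support $\mathbb R$.

Condition (C2) implies (C1): take the $k_0$ quantile hyperplanes through any one point $(x,y)$.

The next two assumptions are alternatives, and each has its own meaning of the word *flat*.

**(L)** Each $\Lambda_i$ has an exponential moment, and $\mathcal B$ consists of all regression models. A signed measure on $\mathbb R$ is called flat at $y$ if it has a polynomial density near $y$. No $F_i^x$, $x\in\mathcal X$, is flat at a point of its support.

**(H)** For some $M<\infty$, $\mathcal B$ consists of the models with $\sup_\tau|b_\tau|\le M$, and all $\beta^i\in\mathcal B$. A signed measure is called flat at $y$ if, near $y$, it has a density that is the restriction of an entire function of exponential type. No $F_i^x$, $x\in\mathcal X$, is flat at a point of its support.

**(Z)** $A_n/n\to0$ and $\liminf A_n/\log\log n>1/2$.

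*Remark 3.1.* In a linear location-scale model whose errors have support $\mathbb R$, the set $K_i$ is a straight line. Then (C1) says that these lines are distinct, and (C2) that they are disjoint. For identically distributed errors, both say that the slopes differ. Location-scale models with normal, logistic or Laplace errors satisfy (L). Assumption (H) puts no condition on the tails. It covers location models with normal, Student or Cauchy errors, and it also lets the slopes vary with $\tau$.

*Remark 3.2.* Some condition excluding flat densities is needed. On $\mathcal X=(0,1/2)$, mix the uniform laws on $[0,x]$ and $[0,1]$, giving the second the weight $1/(2-2x)$. These two classes satisfy (C1). The mixture spreads mass $1/2$ uniformly over each of $[0,x]$ and $[x,1]$, so it is a single regression model.

## 4. Identifiability of the regression models

Let $\mu$ be an absolutely continuous probability measure on $\mathcal X$. Consider rival models $\gamma^1,\dots,\gamma^k$, with coefficient laws $\Gamma_s$, supports $K'_s$ and response laws $G_s^x$, such that

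$$\sum_{i=1}^{k_0}\pi_i(x)F_i^x=\sum_{s=1}^k\omega_s(x)G_s^x\qquad\text{for }\mu\text{-almost every }x.\tag{4.1}$$

The weights are measurable and nonnegative, they sum to one on each side, and none vanishes $\mu$-almost everywhere. The rivals may have atoms, gaps, flat pieces and common hyperplanes.

**Theorem 4.1.** *Suppose that (B) and either (L) or (H) hold, and that (4.1) holds with all $\gamma^s\in\mathcal B$.*

*(a) Under (C1), $k\ge k_0$.*

*(b) Under (C2), if $k=k_0$, then after renumbering $\gamma^i=\beta^i$ and $\omega_i=\pi_i$ $\mu$-almost everywhere, for every $i$.*

**Theorem 4.2.** *Suppose that (B) holds and that (4.1) holds with constant weights on both sides, the rivals being arbitrary regression models. If $\int(1+|\theta|)^{k_0+k-2}\,d\Lambda_i<\infty$ for all $i$, then*

$$\sum_i\pi_i\Lambda_i=\sum_s\omega_s\Gamma_s.\tag{4.2}$$

*Consequently, among rivals with constant weights, statement (a) of Theorem 4.1 holds if the $\Lambda_i$ have finite moments of order $2k_0-3$. Statement (b) holds if they have finite moments of order $2k_0-2$.*

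The proof of Theorem 4.1 rests on the following lemma. It says that a linear relation among response laws splits, up to flat terms, into separate relations at each hyperplane.

**Lemma 4.3.** *Consider any $N$ regression models, with objects $\Lambda_i,K_i,F_i^x$. Suppose that all have an exponential moment, or that all have bounded slopes, and read "flat" as in (L) or (H) accordingly. There is a Lebesgue null set $Z$ with the following property. If $x_0\in\mathcal X\setminus Z$ and $\sum_ic_iF_i^{x_0}=0$, then for every hyperplane $\theta_0$ the measure*

$$\sigma=\sum_{i:\ \theta_0\in K_i}c_iF_i^{x_0}$$

*is flat at $y_0=\theta_0(x_0)$.*

*Proof. Step 1: the relation extends to all $x\in\mathbb R^d$.* In the first case, let $\mathcal A$ be the ring of real polynomials on $\mathbb R^d$, and let $h_{\ell i}(x)$ be the $\ell$th moment of $F_i^x$.

In the second case, let $\mathcal A$ be the ring of real-valued Fourier transforms of compactly supported finite complex measures on $\mathbb R^d$. Let $h_{\ell i}(x)$ run through the real and imaginary parts of

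$$\hat F_i^x(t)=\int e^{\mathrm it(a+x'b)}\,d\Lambda_i,\qquad t\in\mathbb R.$$

In both cases $h_{\ell i}\in\mathcal A$, and the elements of $\mathcal A$ are real analytic. Moreover, $\sum_ic_iF_i^x=0$ exactly when $c$ lies in the kernel of the matrix $(h_{\ell i}(x))$, which has $N$ columns.

Choose a minor of the largest order $q$ that is not identically zero, and let $Z$ be its zero set. Cramer's rule gives $N-q$ vectors in $\mathcal A^N$. They lie in the kernel for every $x$, because all minors of order $q+1$ vanish, and they span the kernel for $x\notin Z$. Hence there are $c_i(\cdot)\in\mathcal A$ with $c_i(x_0)=c_i$ and

$$\sum_ic_i(x)F_i^x=0\qquad\text{for all }x\in\mathbb R^d.\tag{4.3}$$

*Step 2: separation.* Let $b_0$ be the slope of $\theta_0$. If $\theta_0\notin K_i$, then $K_i$ contains at most one hyperplane through $(x_0,y_0)$, and its slope differs from $b_0$. Choose $v\in\mathbb R^d$ orthogonal to none of these differences. Let $\lambda_i$ be the law of

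$$(y,w)=\big(\theta(x_0),\,v'(b)\big)$$

under $\Lambda_i$, and put $w_0=v'b_0$.

By (2.1), there are $\varepsilon>0$ and an open interval $J\ni y_0$ with the following property. Within $J\times\mathbb R$, the measure $\lambda_i$ is carried by $|w-w_0|<\varepsilon$ if $\theta_0\in K_i$, and by $|w-w_0|>4\varepsilon$ otherwise.

Write test functions as $\varphi(y)=\int\check\varphi(t)e^{\mathrm ity}dt$. Take a smooth $\chi$ equal to 1 for $|w-w_0|\le2\varepsilon$ and to 0 for $|w-w_0|\ge3\varepsilon$. For $r\ge1$, let $\chi_r$ be $\chi$ convolved $r$ times with the uniform density on $[-\varepsilon/r,\varepsilon/r]$. Then $\chi_r=1$ for $|w-w_0|\le\varepsilon$ and $\chi_r=0$ for $|w-w_0|\ge4\varepsilon$. Also

$$\int|u|^r|\check\chi_r(u)|\,du\le(r/\varepsilon)^r\|\check\chi\|_1.\tag{4.4}$$

*Step 3: derivatives of $\sigma$.* Put $g_i(z)=c_i(x_0+zv)$. Since $\hat F_i^{x_0+zv}(t)=\hat\lambda_i(t,tz)$, relation (4.3) gives

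$$\sum_ig_i(u/t)\,\hat\lambda_i(t,u)=0\qquad(t\ne0).$$

Expand $g_i$ at 0, with Taylor coefficients $g_{im}$, and multiply by $t^r$. This yields

$$\Big|\sum_i\sum_{m<r}g_{im}\,t^{r-m}u^m\hat\lambda_i(t,u)\Big|\le\frac{|u|^r}{r!}\sum_i\sup_{\mathbb R}|g_i^{(r)}|.$$

Let $\varphi\in C_c^\infty(J)$, and integrate the expression inside the modulus against $\check\varphi(t)\check\chi_r(u)$. Up to a factor of modulus one, the result is

$$\sum_i\sum_{m<r}g_{im}\int\varphi^{(r-m)}(y)\,\chi_r^{(m)}(w)\,d\lambda_i.$$

By Step 2, the terms with $m\ge1$ vanish, and those with $m=0$ add up to $\int\varphi^{(r)}d\sigma$. By (4.4) and $r^r\le e^rr!$,

$$\Big|\int\varphi^{(r)}d\sigma\Big|\le(e/\varepsilon)^r\,\|\check\chi\|_1\,\|\check\varphi\|_1\sum_i\sup_{\mathbb R}|g_i^{(r)}|.\tag{4.5}$$

In the first case the $g_i$ are polynomials. Then the distributional derivative $\sigma^{(r)}$ vanishes on $J$ for large $r$, so $\sigma$ has a polynomial density there.

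In the second case $\sup|g_i^{(r)}|$ grows at most geometrically. So (4.5) is at most $C^r\|\check\varphi\|_1$ for some $C$ and all $r\ge1$. Take $\varphi(y)=\eta(y)e^{\mathrm ity}$ with $\eta\in C_c^\infty(J)$. This shows that the Fourier transform of $\eta\sigma^{(r)}$ is $O(C^r)$, uniformly in $t$. Applying the same bound to the three terms of $(\eta\sigma^{(r)})''$ improves it to $O(C^r/(1+t^2))$.

Thus $\sigma$ has a smooth density near $y_0$, whose $r$th derivative is uniformly $O(C^r)$. The Taylor series of this density converges to it and defines an entire function of exponential type. ∎

*Proof of Theorem 4.1.* Under (L), each rival has an exponential moment. Indeed, $\omega_s(x)G_s^x\le\sum_iF_i^x$ at some $x\in\mathcal X$ with $\omega_s(x)>0$, and (2.1) applies. So under either assumption, Lemma 4.3 applies to the $k_0+k$ models in (4.1).

*Step 1.* Suppose that $\theta\in K_i$ lies in no other true chain. Choose $x_0\in\mathcal X\setminus Z$ at which (4.1) holds and $\pi_i(x_0)>0$. If $\theta$ belonged to no $K'_s$, the lemma would make $F_i^{x_0}$ flat at $\theta(x_0)$, a point of its support. This is excluded, so $\theta\in\bigcup_sK'_s$.

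Under (C1), this applies to each $\theta_i$, because a chain containing $\theta_l$ cannot contain $\theta_i$ for $i\ne l$. For the same reason the $\theta_i$ lie in different rival chains. This proves (a).

*Step 2.* Assume (C2) and $k=k_0$. By Step 1, $\bigcup_iK_i\subseteq\bigcup_sK'_s$. Fix $x_0\in\mathcal X$. Through each point $(x_0,y)$ pass $k_0$ distinct true hyperplanes, and each rival chain contains at most one hyperplane through that point. So each rival chain contains exactly one, and it is a true one.

Hence $K'_s$ is homeomorphic to $\mathbb R$ and lies in the disjoint union of the closed sets $K_i$. Being connected, it lies in one of them, and then it equals that one. After renumbering, $K'_i=K_i$ for all $i$.

*Step 3.* By the lemma, for $\mu$-almost every $x$ the measure

$$D_i^x=\pi_i(x)F_i^x-\omega_i(x)G_i^x$$

is flat at every point. By analytic continuation, it has a single polynomial or entire density on all of $\mathbb R$. Under (L) this density is an integrable polynomial, so $D_i^x=0$.

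Under (H), Lemma A.1 gives $D_i^x=0$ almost everywhere for each class whose slope is not constant. The remaining classes have constant slopes $b_i$, which are distinct by (C2). For these classes, (4.1) becomes

$$\sum_ie^{\mathrm itx'b_i}\big[\pi_i(x)\hat F_i^0(t)-\omega_i(x)\hat G_i^0(t)\big]=0\qquad(t\in\mathbb R).$$

For each $i$, take a basis of the span of $\hat F_i^0$ and $\hat G_i^0$, and multiply it by $e^{\mathrm itx'b_i}$. The Gram determinant of all these functions in $L^2(e^{-t^2}dt)$ is analytic in $x$. Let $x\to\infty$ along a direction that separates the $b_i$. By the Riemann–Lebesgue lemma, the determinant tends to the positive product of the determinants of the separate blocks. So it is nonzero almost everywhere, and each bracket vanishes.

In all cases $D_i^x=0$ for $\mu$-almost every $x$. Comparing total masses gives $\omega_i=\pi_i$. At a point where $\pi_i(x)>0$ we get $G_i^x=F_i^x$, and so $\Gamma_i=\Lambda_i$, since both are carried by $K_i$. The quantile functions of $\beta^i$ are continuous, so $\gamma^i=\beta^i$. ∎

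*Proof of Theorem 4.2.* Put $N=k_0+k$ and $\Sigma=\sum_i\pi_i\Lambda_i-\sum_s\omega_s\Gamma_s$. By (2.1), for each $x_0\in\mathcal X$ we have

$$|b|\le C\big(1+|\theta(x_0)|\big)\qquad\text{on the support of }\Sigma.\tag{4.6}$$

For nonreal $\zeta$, a geometric series then shows that $\int(\zeta-\theta(x))^{-1}d\Sigma$ is analytic in $x\in\mathcal X$. It vanishes on a set of positive measure, hence on $\mathcal X$. So (4.1) holds at every $x\in\mathcal X$.

Fix $x_0\in\mathcal X$ and $v\in\mathbb R^d$, and put $y=\theta(x_0)$ and $w=v'b$. For $\varphi\in C_c^\infty(\mathbb R)$ and small $z$,

$$\int\varphi(y+zw)\,d\Sigma=0.$$

By (4.6), the integrand vanishes outside a fixed compact part of the support. Differentiating $m$ times at $z=0$ gives $\int\varphi^{(m)}(y)w^m\,d\Sigma=0$. So the measure $B\mapsto\int_{y\in B}w^m\,d\Sigma$ has a polynomial density.

For $m\le N-1$, its total variation on $[-R,R]$ is at most a constant times

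$$\sum_i\int_{|y|\le R}(1+|y|)^{N-1}\,dF_i^{x_0}.$$

This is $o(R)$, by dominated convergence and the moment assumption. Hence the polynomial is zero. Varying $v$, we obtain $\int_{y\in B}Q(b)\,d\Sigma=0$ for every bounded Borel set $B$ and every polynomial $Q$ of degree at most $N-1$.

Now disintegrate $\Sigma$ with respect to $y$. Each fiber is a signed measure on at most $N$ points, one from each chain, and almost every fiber annihilates all such $Q$. These polynomials interpolate arbitrary values at $N$ points. So $\Sigma=0$, which is (4.2).

By (4.2), $\bigcup_iK_i=\bigcup_sK'_s$. If $k<k_0$, then $N-2\le2k_0-3$, and this equality contradicts (C1). If $k=k_0$ and (C2) holds, Step 2 above gives $K'_i=K_i$. Restricting (4.2) to $K_i$ then completes the proof. ∎

The crossing condition cannot be weakened.

**Proposition 4.4.** *If (C1) fails, then for any constant weights $\pi_i$, equation (4.1) has a solution with $k<k_0$ and constant weights $\omega_s$, whose hyperplanes all lie in $\bigcup_iK_i$.*

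*Proof.* A pairwise crossing set contains at most one element of each $K_i$. So $\bigcup_iK_i$ contains no such set of size $k_0$. Dilworth's theorem [19] states that a partially ordered set, finite or infinite, with no $k_0$ pairwise incomparable elements is a union of $k_0-1$ chains. Take the closures of these chains and split $\sum_i\pi_i\Lambda_i$ among them. Each nonzero part is a multiple of a coefficient law. ∎

*Remark 4.5.* Disjointness in (C2) also has a purpose. With constant weights, two classes that share a hyperplane can exchange the parts of their coefficient laws lying above it. This leaves the number of classes unchanged but in general changes the classes.

## 5. Limiting behavior of the criterion QR-C

**Theorem 5.1.** *Suppose that (A), (B), (C1), (Z), and either (L) or (H) hold. Then, with probability one,*

*(a) $\hat k_n=k_0$ for all large $n$;*

*(b) if (C2) also holds, the estimated classes can be numbered so that $\hat\gamma^i_\tau\to\beta^i_\tau$ locally uniformly in $\tau$, and*

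$$\frac1n\sum_{j\in\hat{\mathcal C}_i}f(x_j,y_j)-\frac1n\sum_{j\in O_i}f(x_j,y_j)\longrightarrow0$$

*for every $i$ and every bounded continuous $f$.*

*Proof.* Put $T_n=\sum_iS(O_i,\beta^i)^2/n_i$. By Lemma A.2 and (Z), with probability one $T_n<A_n$ for all large $n$. We argue deterministically on this event. Comparison with the true partition gives

$$\sum_s\frac1{|\hat{\mathcal C}_s|}\inf_\gamma S(\hat{\mathcal C}_s,\gamma)^2+\hat k_nA_n<(k_0+1)A_n.\tag{5.1}$$

*Case 1: $k>k_0$.* For large $n$, (5.1) excludes all these values at once.

*Case 2: $k\le k_0$.* By (5.1) and (Z), $S(\hat{\mathcal C}_s,\hat\gamma^s)=o(n)$ for every $s$. Any subsequence has a further subsequence along which $\hat k_n$ equals a constant $k$ and each measure $n^{-1}\sum_{O_i}\delta_{x_j}$ converges weakly. By (A), the limits $\mu_i$ are nonzero, absolutely continuous and carried by $\mathcal X$.

By (B), for $j\in O_i$,

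$$\psi_\tau\big(y_j-\beta^i_\tau(x_j)\big)=\tau-1\{U_j\le\tau\}.$$

Since $S(O_i,\beta^i)=o(n)$, the measure $n^{-1}\sum_{O_i}\delta_{(x_j,U_j)}$ converges to the product of $\mu_i$ and the uniform law. By continuity of $\beta^i$,

$$n^{-1}\sum_{j\in O_i}\delta_{(x_j,y_j)}\longrightarrow\mu_i(dx)F_i^x(dy).$$

The corresponding measures of the estimated classes are dominated by the sum of these measures. Along a further subsequence they therefore converge too. By Lemma A.3, each nonzero limit has the form $\nu_s(dx)G_s^x(dy)$, where the model $\gamma^s\in\mathcal B$ is a pointwise limit of $\hat\gamma^s$.

Both partitions divide the same sample. Hence (4.1) holds with

$$\mu=\sum_i\mu_i,\qquad\pi_i=d\mu_i/d\mu,\qquad\omega_s=d\nu_s/d\mu,$$

and with at most $k$ rivals. Theorem 4.1(a) forces $k=k_0$ and shows that no limit is zero. This proves (a).

Under (C2), Theorem 4.1(b) gives $\gamma^i=\beta^i$ and $\nu_i=\mu_i$ after renumbering. The hyperplanes $\beta^i_{1/2}$ are distinct, so matching the $\hat\gamma^s_{1/2}$ to them gives a numbering that works along every such subsequence. Pointwise convergence of monotone functions to a continuous limit is locally uniform. This proves (b). ∎

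When the labels are independent of the covariates, the criterion can use this information. Let QR-C* be the criterion in which $\mathcal B$ consists of all regression models and $S(\mathcal C,\gamma)$ is replaced by

$$S(\mathcal C,\gamma)+\sup_\xi\Big|\sum_{j\le n}1\{x_j\le\xi\}\big(1\{j\in\mathcal C\}-|\mathcal C|/n\big)\Big|.$$

**Theorem 5.2.** *Let the labels be independent and identically distributed, with probabilities $\pi_i>0$, and independent of the $U_j$. Suppose that the design satisfies (A), that (B) and (C1) hold, and that $A_n/n\to0$ and $A_n/\log\log n\to\infty$. If the $\Lambda_i$ have finite moments of order $2k_0-3$, then QR-C\* satisfies Theorem 5.1(a). If (C2) holds and they have finite moments of order $2k_0-2$, it also satisfies Theorem 5.1(b).*

*Proof.* For $\mathcal C=O_i$, the added term is at most

$$2\sup_\xi\Big|\sum_{j\le n}1\{x_j\le\xi\}\big(1\{j\in O_i\}-\pi_i\big)\Big|.$$

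By Lemma A.2, applied with one class and $\tau=\pi_i$, this is $O(\sqrt{n\log\log n})$ almost surely. So (5.1) holds for the new criterion. It follows that the added term is $o(n)$ for the estimated classes as well. Thus every $\mu_i$ and $\nu_s$ in the preceding proof is a constant multiple of $\mu$. The proof is completed with Theorem 4.2 in place of Theorem 4.1. ∎

*Remark 5.3.* Theorem 5.1 allows $A_n=\log\log n$, the order of the Hannan–Quinn penalty [20] proposed in Remark 4.2 of [1]. It needs no upper bound on the number of classes. When the classes overlap, individual labels cannot be recovered. Part (b) says instead that each estimated class has asymptotically the same size and distribution as a true class.

## 6. Cauchy and Student errors

We now show that the moment orders in Theorems 4.2 and 5.2 are sharp. Let $\mathcal X=(-1,1)$, let $\nu\ge1$ be an integer, and let $e$ have density proportional to $(1+e^2)^{-(\nu+1)/2}$. This is a rescaled Student law with $\nu$ degrees of freedom. Fix $0<\delta\le1$ and consider

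$$y=e+\lambda_lx\sqrt{1+e^2},\qquad\lambda_l=\delta\,\frac{2l-\nu-1}{\nu+1},\qquad l=0,\dots,\nu+1.\tag{6.1}$$

For $x\in\mathcal X$, the right side is an increasing bijection of $e\in\mathbb R$. So (6.1) defines regression models, with disjoint chains $b=\lambda_l\sqrt{1+a^2}$. They satisfy (B) and (C2) and have finite moments of every order below $\nu$. Let $F_l^x$ be their response laws.

**Theorem 6.1.** *For every $x\in(-1,1)$,*

$$\sum_{l\ \mathrm{even}}2^{-\nu}\binom{\nu+1}{l}F_l^x=\sum_{l\ \mathrm{odd}}2^{-\nu}\binom{\nu+1}{l}F_l^x.\tag{6.2}$$

*For $k\ge2$ and $\nu=2k-3$, a mixture of $k$ classes thus equals a mixture of $k-1$ classes. For $\nu=2k-2$, two mixtures of $k$ classes with no hyperplane in common are equal.*

*Proof.* Write $e=\tan\vartheta$. Then $\vartheta$ has a distribution function $H$ on $(-\pi/2,\pi/2)$, with $H'$ proportional to $\cos^{\nu-1}\vartheta$. For $|z|<1$ and $|\phi|<\pi/2$, the equation $e+z\sqrt{1+e^2}=\tan\phi$ is equivalent to

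$$\sin(\phi-\vartheta)=z\cos\phi.$$

Put $\alpha=\arcsin(z\cos\phi)$. Since $|\alpha|<\pi/2-|\phi|$, the solution is $\vartheta=\phi-\alpha$. Hence the distribution function of $e+z\sqrt{1+e^2}$ at $\tan\phi$ is $g(z)=H(\phi-\alpha)$. We must show that

$$\Delta g:=\sum_l(-1)^l\binom{\nu+1}{l}g(\lambda_lx)=0.$$

The functional $\Delta$ annihilates polynomials of degree at most $\nu$. By the symmetry $l\mapsto\nu+1-l$, it also annihilates odd functions when $\nu$ is odd, and even functions when $\nu$ is even.

If $\nu$ is odd, then $H(\vartheta)=\tfrac12+h_0\vartheta+\sum h_m\sin m\vartheta$, summed over even $m\le\nu-1$. The even part of $g$ is

$$\tfrac12+h_0\phi+\sum h_m\sin m\phi\,\cos m\alpha.$$

If $\nu$ is even, then $H(\vartheta)=\tfrac12+\sum h_m\sin m\vartheta$, summed over odd $m\le\nu-1$. The odd part of $g$ is

$$-\sum h_m\cos m\phi\,\sin m\alpha.$$

Now $\cos m\alpha$ for even $m$, and $\sin m\alpha$ for odd $m$, are polynomials of degree $m$ in $\sin\alpha=z\cos\phi$. So in both cases $\Delta g=0$. ∎

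With independent labels, the two sides of (6.2) generate data with the same distribution, whatever the design in $(-1,1)$. No procedure can be consistent for both. Hence the orders $2k-3$ and $2k-2$ cannot be replaced by any smaller real numbers.

*Remark 6.2.* For $\nu=1$, (6.2) says that an equal mixture of the two models

$$y=e\pm\delta x\sqrt{1+e^2},\qquad e\sim\mathrm{Cauchy}(0,1),$$

is exactly standard Cauchy at every $x\in(-1,1)$. The median lines of these models are $\pm\delta x$. After adding $1+6x$, this is the one-line Cauchy model simulated in [1], on a bounded range of the covariate. The slopes of the two classes are unbounded, so the bound in (H) cannot be dropped.

*Remark 6.3.* We give no rates of convergence and no efficient algorithm for minimizing (2.3). The sharp moment threshold is proved only for labels independent of the covariates. For arbitrary labels and unbounded slopes, the range between that threshold and (L) remains open. Parallel lines, such as two of those in Case 3 of the simulation in [1], violate (C1). By Proposition 4.4 they cannot in general be counted without further assumptions.

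## Appendix

**Lemma A.1.** *Let $\beta$ satisfy (B) and (H), with response laws $F^x$ of support $\mathbb R$ and with a slope that is not constant. Let $G^x$ be the response laws of a model with the same chain. Let $\pi,\omega\ge0$ be measurable. Suppose that $D^x=\pi(x)F^x-\omega(x)G^x$ has an entire density of exponential type for $\mu$-almost every $x$. Then $D^x=0$ for $\mu$-almost every $x$.*

*Proof.* Suppose not. By the Paley–Wiener theorem [21], an integrable entire function of exponential type has a compactly supported Fourier transform. So there are $T<\infty$ and a set $E\subseteq\mathcal X$ of positive Lebesgue measure on which $D^x\ne0$ and $\hat D^x(t)=0$ for $|t|\ge T$.

Since $F^x$ is not flat, $\omega>0$ on $E$. For the same reason we can choose $x_0\in E$ and $t_0\ge T$ with $\hat F^{x_0}(t_0)\ne0$. For $|t|\ge T$, the identity

$$\hat G^x(t)\,\hat F^x(t_0)=\hat F^x(t)\,\hat G^x(t_0)$$

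holds on $E$. The slopes are bounded, so both sides are entire in $x$, and the identity holds everywhere.

Choose $v$ such that $w_\tau=v'b_\tau$ is not constant, and put $y_\tau=\beta_\tau(x_0)$. On the line $x=x_0+zv$, define

$$R(z)=\frac{\hat G^x(t_0)}{\hat F^x(t_0)},\qquad f(z,y)=\frac1{2\pi}\int_{-T}^Te^{-\mathrm ity}\hat F^x(t)\,dt,$$

and define $g(z,y)$ from $G^x$ in the same way as $f$. Then $R$ is meromorphic, and $f$ and $g$ are entire. For small real $z$, the measure $G^x-R(z)F^x$ has density $g-Rf$.

Let $W(\tau)=G^x\big((-\infty,\beta_\tau(x)]\big)$. This does not depend on $x\in\mathcal X$, and $W(0+)=0$. For $\tau<\tau'$, integrate the density from $y_\tau+zw_\tau$ to $y_{\tau'}+zw_{\tau'}$. This gives

$$W(\tau')-W(\tau)-\int g(z,y)\,dy=R(z)\Big[\tau'-\tau-\int f(z,y)\,dy\Big],$$

which extends to an identity of meromorphic functions of $z$. Where the two limits of integration coincide, the integrals vanish. Therefore

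$$R(z)=\frac{W(\tau')-W(\tau)}{\tau'-\tau}\qquad\text{whenever }y_\tau+zw_\tau=y_{\tau'}+zw_{\tau'}.\tag{A.1}$$

Replacing $v$ by $-v$ if necessary, there is an open interval $I$ on which $w_{\tau'}>\liminf_{\tau\to0}w_\tau$. Fix $\tau'\in I$ and an arbitrarily small $\tau_1$ with $w_{\tau_1}<w_{\tau'}$. For all sufficiently negative $z$, the function

$$\tau\longmapsto y_{\tau'}-y_\tau+z(w_{\tau'}-w_\tau)$$

is negative at $\tau_1$. It tends to $+\infty$ as $\tau\to0$, because $w$ is bounded and $y_\tau\to-\infty$. So it has a zero in $(0,\tau_1)$, and (A.1) gives

$$\lim_{z\to-\infty}R(z)=W(\tau')/\tau'.$$

The left side is a constant $\kappa$ that does not depend on $\tau'$. Hence $G^{x_0}=\kappa F^{x_0}$ on an interval, and on that interval $D^{x_0}=(\pi(x_0)-\kappa\omega(x_0))F^{x_0}$. Since $F^{x_0}$ is not flat, this multiple is zero. The entire density of $D^{x_0}$ then vanishes identically, contradicting $x_0\in E$. ∎

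**Lemma A.2.** *Suppose that (B) holds and that $n_i\ge a_0n$ for large $n$. Then $\limsup T_n/\log\log n\le1/2$ almost surely.*

*Proof.* Number the objects of one class consecutively, and put

$$S_m=\sup_{\tau,\xi}\Big|\sum_{j\le m}1\{x_j\le\xi\}\big(\tau-1\{U_j\le\tau\}\big)\Big|.$$

The orthants of $\mathbb R^{d+1}$ form a Vapnik–Chervonenkis class. Symmetrization and the entropy bound for such classes [22], which need only independence, give $\mathrm ES_m\le C_d\sqrt m$.

Changing one $U_j$ changes $S_m$ by at most 1. So the bounded differences inequality [23] gives $\mathrm Ee^{\lambda(S_m-\mathrm ES_m)}\le e^{\lambda^2m/8}$. Since $S_m$ is a submartingale, Doob's inequality yields

$$\mathrm P\Big(\max_{l\le m}S_l>(C_d+t)\sqrt m\Big)\le e^{-2t^2}.$$

Fix $\kappa>1$ and put $N_l=\lceil\kappa^l\rceil$. Let $V_{il}$ be the positive part of

$$n_i(N_l)^{-1/2}\max_{n\le N_l}S(O_i,\beta^i)-C_d,$$

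where $n_i(N)$ is the size of class $i$ among the first $N$ objects. These variables are independent across $i$, so

$$\mathrm E\exp\Big(\lambda\sum_iV_{il}^2\Big)\le(1-\lambda/2)^{-k_0}\qquad(0<\lambda<2).$$

By the Borel–Cantelli lemma, $\limsup_l\sum_iV_{il}^2/\log l\le1/2$ almost surely. For $N_{l-1}<n\le N_l$, we have $\log l\sim\log\log n$ and

$$n_i(N_l)/n_i(n)\le1+(\kappa-1)/a_0+o(1).$$

Letting $\kappa\downarrow1$ completes the proof. ∎

**Lemma A.3.** *Suppose that $Q_n=n^{-1}\sum_{j\in\mathcal C_n}\delta_{(x_j,y_j)}$ converges weakly to $Q\ne0$, whose $x$-marginal $\nu$ is absolutely continuous. Suppose that $S(\mathcal C_n,\gamma^n)=o(n)$, with $\gamma^n\in\mathcal B$. Then a subsequence of $\gamma^n$ converges pointwise to some $\gamma\in\mathcal B$, and $Q=\nu(dx)G^x(dy)$, where $G^x$ is the response law of $\gamma$.*

*Proof.* A function $h\in C_c(\mathbb R^d)$ is a uniform limit of linear combinations of indicators of orthants. So the hypothesis on $S$ gives, for each $\tau$,

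$$\int h(x)\,1\{y\le\gamma^n_\tau(x)\}\,dQ_n\longrightarrow\tau\int h\,d\nu.\tag{A.2}$$

Suppose that along a subsequence $|\gamma^n_\tau|\to\infty$ and $\gamma^n_\tau/|\gamma^n_\tau|\to\theta$. If $h$ is supported in $\{\theta(x)>0\}$, the left side of (A.2) tends to $\int h\,d\nu$. If $h$ is supported in $\{\theta(x)<0\}$, it tends to 0. As $0<\tau<1$, the measure $\nu$ must be carried by the null set $\{\theta(x)=0\}$, which is impossible. Hence $\gamma^n_\tau$ is bounded for each $\tau$.

Apply Helly's selection theorem to $\tau\mapsto\gamma^n_\tau(x)$ at $d+1$ affinely independent points of $\mathcal X$. This gives a subsequence with a pointwise limit $\gamma$, which lies in $\mathcal B$. For $h\ge0$, (A.2) and the portmanteau theorem give

$$\int h\,1\{y<\gamma_\tau(x)\}\,dQ\le\tau\int h\,d\nu\le\int h\,1\{y\le\gamma_\tau(x)\}\,dQ.$$

So for $\nu$-almost every $x$ and all rational $\tau$, the number $\gamma_\tau(x)$ is a $\tau$-quantile of $Q(\cdot\mid x)$. By monotonicity in $\tau$, it follows that $Q(\cdot\mid x)=G^x$. ∎
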